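\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pol}{\mathcal{P}^s}
\newcommand{\eps}{\varepsilon}
\newcommand{\eMC}{e^{\textup{MC}}_{\textup{prob}}}
\newcommand{\elin}{e^{\textup{linMC}}_{\textup{prob}}}
\DeclareMathOperator{\Int}{INT}

\title{Optimal confidence for linear Monte Carlo quadrature:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized integration in the Sobolev spaces $W_p^s([0,1]^d)$, $s>d/p$, with $n$ function values and failure probability at most $\delta$. Kunsch showed that a linear rule, chosen independently of $\delta$, attains the best order of error that is possible for arbitrary randomized algorithms. We give a short and elementary proof of this theorem, including the lower bound. The upper bound follows, for all $p$ and $\delta$, from Taylor's formula and one exponential moment. The lower bound follows, again for all $p$ and $\delta$, from one argument with blocks of random signs. Neither part quotes a concentration inequality, an interpolation error estimate, or a binomial tail estimate.
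\end{abstract}

\noindent\textbf{Keywords.} Monte Carlo integration; Sobolev spaces; linear methods; stratification; confidence intervals; information-based complexity.

\section{Introduction}

Let $G=[0,1]^d$. Our task is to approximate
\[
  \Int f=\int_G f(x)\,dx
\]
from at most $n$ values of a function $f$ in the unit ball of the Sobolev space $W_p^s=W_p^s(G)$. Here $s\in\N$, $1\le p\le\infty$, and
\[
  \|f\|_{W_p^s}:=\Bigl(\sum_{|\alpha|_1\le s}\|D^\alpha f\|_{L_p(G)}^p\Bigr)^{1/p},
\]
with a maximum if $p=\infty$. We assume $s>d/p$ throughout. Then $W_p^s$ embeds continuously into $C(G)$, see \cite[Thm~4.12]{AF}, so function values make sense.

A \emph{randomized algorithm} $A=(A^\omega)_{\omega\in\Omega}$ is a family of deterministic algorithms, indexed by a probability space, such that $A(f)$ is a random variable for every $f$. Each $A^\omega$ may choose its nodes adaptively and process the values in any way. We speak of a \emph{linear rule} if
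\[
  A^\omega(f)=\sum_{j=1}^n w_j^\omega f(x_j^\omega)
\]
with random nodes and weights that do not depend on $f$. The \emph{probabilistic error} at uncertainty $\delta\in(0,1)$ is
\[
  e(A,\delta,W_p^s):=\sup_{\|f\|_{W_p^s}\le1}\;
  \inf\bigl\{\eps>0\colon \P(|A(f)-\Int f|>\eps)\le\delta\bigr\}.
\]
Its infimum over all algorithms with at most $n$ evaluations is $\eMC(n,\delta,W_p^s)$. Its infimum over linear rules is $\elin(n,\delta,W_p^s)$.

Kunsch and Rudolf \cite{KR} found the order of the first quantity,
\begin{equation}\label{eq:rate}
  \eMC(n,\delta,W_p^s)\asymp
  n^{-s/d}\min\Bigl\{1,\Bigl(\frac{\log\delta^{-1}}{n}\Bigr)^{1-1/q}\Bigr\},
  \qquad q:=\min\{p,2\}.
\end{equation}
For general $s$ their algorithm takes a median and depends on $\delta$. Kunsch \cite[Thm~2.1]{K} then showed that the same order is reached by \emph{stratified control variates}, a linear rule that does not depend on $\delta$. This rule is of a type that goes back to Haber \cite{Hab69}: an unbiased formula that is exact for polynomials is applied independently on small cubes. For integrands in $C^s(G)$, a related rule with sub-Gaussian error had been given by Chopin and Gerber \cite[Thm~1]{CG}.

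The only proof of Kunsch's theorem that we know of is the original one. It obtains local error bounds from an equivalent Sobolev norm and a scaling argument, and then uses three separate estimates. A worst case bound covers very small $\delta$, and Hoeffding's inequality covers $p\ge2$. For $p<2$ there is a further lemma \cite[Lem~A.1]{K}, which sorts the local errors, cuts the list at an index depending on $\delta$, and combines Hoeffding's inequality with a bound on best $k$-term approximation. The lower bound is quoted from \cite{KR}. There it rests on two lemmas, one for $p\ge2$ and one for $p<2$, each with its own auxiliary estimate for binomial sums.

In this note we prove the full theorem with one argument for each direction. In Section~\ref{sec:upper} we keep Kunsch's rule, with one random node per cube. The point is that the logarithm of the exponential moment of the error is additive over the cubes, just like the $p$-th power of the Sobolev norm. So the two can be compared cube by cube, and nothing needs to be sorted or split. In Section~\ref{sec:lower} we group the unobserved signs of a random sum of bumps into about $\log\delta^{-1}$ blocks. Each block needs to deviate only with constant probability, which makes binomial tail estimates unnecessary. Appendix~\ref{sec:app} contains the two small probabilistic facts that we use. The individual tools are classical and are credited where they appear.

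Besides the embedding needed to pose the problem, we quote one fact about Sobolev spaces: for $p<\infty$, the restrictions to $G$ of smooth functions on $\R^d$ are dense in $W_p^s$, see \cite[Thm~3.22]{AF}.

\medskip
\textbf{Asymptotic notation:}
We write $a\preceq b$ if $a\le Cb$ in the whole stated range of $n$ and $\delta$, with $C$ depending only on $s$, $d$, and $p$. By $a\asymp b$ we mean that both $a\preceq b$ and $b\preceq a$ hold. The letter $q$ always stands for $\min\{p,2\}$.

\section{Stratified rules}\label{sec:upper}

We first describe the rule on a single cube. Let $\Pol$ be the space of polynomials of total degree less than $s$, and let $n_0=\binom{s+d-1}{d}$ be its dimension. The evaluations at points of $G$ span the dual of $\Pol$, so some points $x_1,\dots,x_{n_0}\in G$ give a basis of it. Let $L_1,\dots,L_{n_0}\in\Pol$ be the dual basis, so that $g=\sum_j g(x_j)L_j$ for all $g\in\Pol$. With $U$ uniformly distributed on $G$, put
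\[
  R(f):=f(U)+\sum_{j=1}^{n_0}\bigl(\Int L_j-L_j(U)\bigr)f(x_j),
  \qquad f\in C(G).
\]
The coefficients in the sum have mean zero. The error $R(f)-\Int f$ is linear in $f$, vanishes on $\Pol$, and is at most $\Lambda\|f\|_{C(G)}$ in modulus, where $\Lambda:=2+2\sum_j\|L_j\|_{C(G)}$. Hence
\begin{equation}\label{eq:local}
  \E R(f)=\Int f
  \qquad\text{and}\qquad
  |R(f)-\Int f|\le\Lambda\inf_{g\in\Pol}\|f-g\|_{C(G)}.
\end{equation}

For $m\in\N$ we divide $G$ into the $N=m^d$ cubes
\begin{equation}\label{eq:cubes}
  G_i:=\Phi_i(G),\qquad \Phi_i(x):=\frac{x+i}{m},\qquad i\in\{0,\dots,m-1\}^d.
\end{equation}
Given $n>n_0$, take the largest $m$ with $(n_0+1)N\le n$, so that $N\asymp n$. With independent copies $R_i$ of $R$, define
\begin{equation}\label{eq:Q}
  Q_n(f):=\frac1N\sum_i R_i(f\circ\Phi_i).
\end{equation}
This is a linear rule with at most $n$ nodes. For $n\le n_0$ we set $Q_n:=0$.

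The distance to $\Pol$ in \eqref{eq:local} can be bounded directly on a small cube. We use Sobolev's device of averaging Taylor polynomials, compare Dupont and Scott \cite{DS}. For a cube $K$ we write $\|F\|_{p,K}:=\bigl(|K|^{-1}\int_K|F|^p\,dx\bigr)^{1/p}$ for the $p$-th mean of $F$ on $K$.

\begin{lemma}\label{lem:taylor}
Let $1\le p<\infty$, $s>d/p$, $f\in W_p^s$, and $F:=\max_{|\alpha|_1=s}|D^\alpha f|$. For every axis-parallel cube $K\subseteq G$ of side length $h$,
\[
  \inf_{g\in\Pol}\|f-g\|_{C(K)}\le c\,h^s\,\|F\|_{p,K},
  \qquad c:=\frac{d^s}{(s-1)!\,(s-d/p)}.
\]
\end{lemma}

\begin{proof}
Both sides are continuous semi-norms on $W_p^s$, so we may assume that $f$ is smooth. Let $T_y\in\Pol$ be its Taylor polynomial at $y$. For $x,y\in K$ we have $|x-y|_1\le dh$, and the integral form of the remainder gives
\[
  |f(x)-T_y(x)|\le\frac{(dh)^s}{(s-1)!}\int_0^1 t^{s-1}F\bigl(x+t(y-x)\bigr)\,dt.
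\]
Fix $x$ and average over $y\in K$. The point $x+t(y-x)$ is then uniformly distributed on a cube $K_t\subseteq K$ of volume $t^d|K|$, and
\[
  \|F\|_{1,K_t}\le\|F\|_{p,K_t}\le t^{-d/p}\|F\|_{p,K}.
\]
Since $\int_0^1t^{s-1-d/p}\,dt=1/(s-d/p)$, the polynomial $g:=|K|^{-1}\int_KT_y\,dy$ satisfies the bound.
\end{proof}

We now come to Kunsch's theorem. It is stated in \cite{K} for $n\ge2n_0$, which is included in the range below.

\begin{theorem}\label{thm:main}
Let $s,d\in\N$ and $1\le p\le\infty$ with $s>d/p$. For all $n>n_0$ and all $\delta\in(0,\frac14)$, the linear rules \eqref{eq:Q} satisfy
\begin{align*}
  e(Q_n,\delta,W_p^s)
  &\asymp\elin(n,\delta,W_p^s)\asymp\eMC(n,\delta,W_p^s)\\
  &\asymp n^{-s/d}\min\Bigl\{1,\Bigl(\frac{\log\delta^{-1}}{n}\Bigr)^{1-1/q}\Bigr\},
  \qquad q=\min\{p,2\}.
\end{align*}
\end{theorem}

\begin{proof}
By definition, the three errors are listed in non-increasing order. The last of them is bounded from below in Theorem~\ref{thm:lower}, so here we bound the first from above.

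Let $\|f\|_{W_p^s}\le1$ and let $F$ be as in Lemma~\ref{lem:taylor}. We use only that $f\in W_p^s$ and $\|F\|_{p,G}\le1$. If $p=\infty$, we may therefore replace $p$ by $2d$, which preserves $s>d/p$ and $q=2$. So let $p<\infty$. We have
\[
  Q_n(f)-\Int f=\frac1N\sum_iZ_i,
  \qquad Z_i:=R_i(f\circ\Phi_i)-\Int(f\circ\Phi_i).
\]
The $Z_i$ are independent. The space $\Pol$ is invariant under affine changes of variables, so \eqref{eq:local} and Lemma~\ref{lem:taylor} give
\[
  \E Z_i=0,\qquad |Z_i|\le\eta\,b_i,
  \qquad\text{where}\quad \eta:=\Lambda c\,m^{-s},\quad b_i:=\|F\|_{p,G_i}.
\]
Fix any $r\in[1,q]$. As $r\le p$, Jensen's inequality yields
\[
  \frac1N\sum_ib_i^r\le\Bigl(\frac1N\sum_ib_i^p\Bigr)^{r/p}=\|F\|_{p,G}^r\le1.
\]
Put $\tau:=\log(2/\delta)$, $\lambda:=(\tau/N)^{1/r}$, and $S:=\frac{\lambda}{\eta}\sum_iZ_i$. As $r\le2$, a centred variable with $|Z|\le b$ satisfies $\E e^Z\le\exp(b^r)$, see Lemma~\ref{lem:exp}. Multiplying over the cubes, we obtain
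\[
  \E e^{\pm S}\le\prod_i\exp(\lambda^rb_i^r)\le\exp(\lambda^rN)=e^\tau.
\]
By Markov's inequality, $\P(|S|>2\tau)\le2e^{-\tau}=\delta$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
  |Q_n(f)-\Int f|=\frac{\eta\,|S|}{\lambda N}
  \le2\Lambda c\,m^{-s}\Bigl(\frac{\log(2/\delta)}{N}\Bigr)^{1-1/r}.
\end{equation}
Here $m^d=N\asymp n$ and $\log(2/\delta)\asymp\log\delta^{-1}$. The choices $r=1$ and $r=q$ give the two terms of the minimum.
\end{proof}

\begin{remark}[Other local rules]
The proof uses nothing about the linear rule $R$ except \eqref{eq:local} and a bound on its number of nodes. It therefore applies to the average of $n_0$ independent copies of $R$, which gives exactly the rule in the proof of \cite[Thm~2.1]{K}. It also applies, with $\Lambda=2$, to $R(f)=f(U)$ for $s=1$ and to Haber's antithetic rule $R(f)=\frac12\bigl(f(U)+f((1,\dots,1)-U)\bigr)$ from \cite{Hab67} for $s\le2$.
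\end{remark}

\begin{remark}[Larger input sets]
Only derivatives of order $s$ enter \eqref{eq:upper}. As in \cite{K}, the bound thus holds on the unit ball of the Sobolev semi-norm as well.
\end{remark}

\section{Lower bounds for general methods}\label{sec:lower}

Following Bakhvalov \cite{B}, we test an algorithm on a random sum of bump functions, see also \cite[Sec~2.2.4]{N}. The input distribution and the count of the bumps that are found come from \cite[Lem~2.2]{KR}, where they serve for $p<2$. Together with the block estimate of Lemma~\ref{lem:signs} they cover every $p$.

\begin{theorem}\label{thm:lower}
Let $s,d\in\N$ and $1\le p\le\infty$ with $s>d/p$. For all $n\in\N$ and all $\delta\in(0,\frac14)$,
\[
  \eMC(n,\delta,W_p^s)\succeq
  n^{-s/d}\min\Bigl\{1,\Bigl(\frac{\log\delta^{-1}}{n}\Bigr)^{1-1/q}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $k\le n$ and $4^{-k}>\delta$. Then $k\ge1$, and either $k=n$ or $2k\ge k+1\ge\log_4\delta^{-1}$. So it suffices to prove the lower bound $n^{-s/d}(k/n)^{1-1/q}$. Let $\ell\le n/k$ be an odd positive integer, to be chosen at the end, and put $M:=2k\ell$.

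We use the cubes \eqref{eq:cubes} with $m:=\lceil(9n)^{1/d}\rceil$, so that $9n\le N\preceq n$. Fix a smooth function $\psi$ on $\R^d$, supported in the interior of $G$, with $\|\psi\|_{W_p^s}=1$ and $\Int\psi>0$. Choose $a\in\{-1,0,1\}^N$ uniformly among the vectors with exactly $M$ non-zero entries, and put
\[
  f_a(x):=(N/M)^{1/p}\sum_ia_i\,m^{-s}\psi(mx-i).
\]
The bumps $m^{-s}\psi(mx-i)$ have disjoint supports and norm at most $N^{-1/p}$. Hence
\[
  \|f_a\|_{W_p^s}\le1,\qquad
  \Int f_a=\gamma\sum_ia_i,\qquad
  \gamma:=(N/M)^{1/p}\,m^{-s}N^{-1}\Int\psi.
\]

Consider a deterministic algorithm $A$ with at most $n$ evaluations. A value of $f_a$ on $G_i$ depends only on $a_i$, and we say that such an evaluation \emph{reads} $a_i$. (Points on common faces are assigned to one of their cubes in a fixed way.) The entries read so far determine the next node and, at the end, the output. Conditioning on the sequence of readings therefore just prescribes these entries. The law of the unread entries remains invariant under permutations and sign changes.

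At least $8n$ entries are unread at any time. So each step finds a new non-zero entry with probability at most $M/(8n)$, and the expected number found is at most $M/8$. By Markov's inequality, with probability at least $\frac34$ there remain at least $M/2=k\ell$ unread non-zero entries.

Condition on a complete sequence of readings for which this happens, and on the support of $a$. Select the first $k\ell$ unread non-zero entries, and condition on all other entries too. The selected entries are still independent fair signs. If $S$ is their sum, then
\[
  \Int f_a-A(f_a)=\gamma S+z
\]
with a constant $z$. By Lemma~\ref{lem:signs} and symmetry, with conditional probability at least $3^{-k}$ we have both $|S|>k\sqrt\ell/6$ and $zS\ge0$. Altogether, with probability at least $\frac34\,3^{-k}\ge4^{-k}$, the error of $A$ exceeds
\[
  \eps:=\frac{\gamma k\sqrt\ell}{6}
  \asymp n^{-s/d}\Bigl(\frac kn\Bigr)^{1-1/p}\ell^{\,1/2-1/p}.
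\]

For a randomized algorithm this holds for every $\omega$. Averaging over $\omega$, we find one of the finitely many inputs $f_a$ on which the error exceeds $\eps$ with probability at least $4^{-k}>\delta$. Hence $\eMC(n,\delta,W_p^s)\ge\eps$.

It remains to choose $\ell$. For $p\le2$ take $\ell=1$. For $p>2$ take the largest odd $\ell\le n/k$, which is at least $n/(3k)$. In either case $\eps\asymp n^{-s/d}(k/n)^{1-1/q}$.
\end{proof}

\appendix
\section{Two stochastic inequalities}\label{sec:app}

The first inequality concerns a single random variable. Its convexity step is the classical one of Hoeffding \cite{Hoe}. Tail bounds for sums in terms of an $\ell_r$-norm, which is what we draw from it, are known as well, see Rio \cite{R} and the references there.

\begin{lemma}\label{lem:exp}
If $\E Z=0$ and $|Z|\le b$, then $\E e^Z\le\exp(b^r)$ for every $r\in[1,2]$.
\end{lemma}

\begin{proof}
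On $[-b,b]$ the exponential function lies below its chord, so $\E e^Z\le\cosh b$. Comparing power series gives $\cosh b\le e^b$ and $\cosh b\le e^{b^2}$. Finally, $\min\{b,b^2\}\le b^r$.
\end{proof}

The second inequality goes in the opposite direction. Splitting a sum of signs into blocks to bound its tail from below is a known device, used for instance by Montgomery-Smith \cite{MS}.

\begin{lemma}\label{lem:signs}
Let $k,\ell\in\N$ with $\ell$ odd, and let $S$ be a sum of $k\ell$ independent fair signs. Then $\P(S>k\sqrt\ell/6)\ge3^{-k}$.
\end{lemma}

\begin{proof}
Let $B$ be a sum of $\ell=2j-1$ such signs. It takes each value with probability at most
\[
  \binom{2j-1}{j}2^{-(2j-1)}
  =\prod_{\nu=1}^j\frac{2\nu-1}{2\nu}
  \le\prod_{\nu=1}^j\sqrt{\frac{2\nu-1}{2\nu+1}}
  \le\frac1{\sqrt\ell}.
\]
Since $\ell$ is odd, $\P(B>0)=\frac12$. The interval $(0,\sqrt\ell/6]$ contains at most $\sqrt\ell/6$ integers, so $\P(B>\sqrt\ell/6)\ge\frac12-\frac16=\frac13$. Now $S$ is a sum of $k$ independent copies of $B$, and all of them exceed $\sqrt\ell/6$ with probability at least $3^{-k}$.
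\end{proof}

\end{document}
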